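\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}[1]{\textsf{#1}}

\title{\bf A Short Proof of Convergence for Momentum Tracking\\ with Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression reduces the communication cost of decentralized training, but it complicates the analysis. Islamov, Gao and Stich proved that their method \alg{MoTEF} attains the asymptotic rate of distributed \alg{SGD} with any contractive compressor and with arbitrarily heterogeneous data. Their proof uses a Lyapunov function with seven terms, whose descent is verified by computer algebra. We give a self-contained proof of about two pages that can be checked by hand. It rests on one inequality for compressed gossip, obtained by squaring the update rule and applied once to the models and once to the trackers. The proof covers the original stepsizes and constants. It also permits larger stepsizes, with which the dependence on the spectral gap $\rho$ improves from $\rho^{-3}$ to $\rho^{-1}$.
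\end{abstract}

\section{Introduction}

In decentralized training, $n$ clients minimize the average of their losses while exchanging messages only with their neighbors in a graph. For large models these messages are expensive, so they are compressed. A method for this setting has to cope with biased compression, noisy gradients and differing local data at the same time.

\citet{igs} addressed all three with \alg{MoTEF}, which combines momentum tracking with Error Feedback. Their main theorem states that it finds an $\varepsilon$-stationary point of an $L$-smooth non-convex objective in
\begin{equation}\label{eq:original}
T=\cO\left(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho^{5/2}\varepsilon^3}+\frac{1}{\alpha\rho^3\varepsilon^2}\right)LF^0
\end{equation}
iterations. Here $\sigma^2$ is the gradient variance, $\alpha$ the compression parameter, $\rho$ the spectral gap and $F^0$ the initial function gap. The proof collects twelve auxiliary lemmas into a descent inequality and a $6\times6$ recursion for the errors. It then needs nine numerical constants to satisfy a system of inequalities for all values of the problem parameters, and this step is checked in MATLAB.

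We show that the coupled system is unnecessary. Our contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:original} from two elementary lemmas. Up to noise and initial terms, every error is bounded by a small multiple of a single number, the mean squared size of the search direction. The descent inequality absorbs that number. There are no Lyapunov weights to choose and no result of \citet{igs} is used.
\item The same argument admits larger stepsizes, which replace both $\rho^{5/2}$ and $\rho^3$ in \eqref{eq:original} by $\rho$ (Table~\ref{tab:rates}). \citet{igs} asked whether the factor $\rho^{-3}$ belongs to the method or to its analysis. It belongs to the analysis.
\item With geometric weights in time, the argument also gives their theorem under the Polyak-{\L}ojasiewicz (P{\L}) condition.
\end{itemize}

\subsection{Related works}

\paragraph{Tracking with compression.} The only earlier proof of \eqref{eq:original} that we know is the original one, which extends the Lyapunov analysis of \alg{BEER} \citep{beer}. \citet{liu} also use a Lyapunov function for a related heavy-ball method. Recently, \citet{cedef} obtained a better network dependence than \eqref{eq:original} with a different algorithm, \alg{CED-EF}, based on exact diffusion. Without compression, \citet{kls} showed that the noiseless term in the rate of gradient tracking can be essentially linear in $1/\rho$.

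\paragraph{Compressed gossip.} \alg{MoTEF} communicates through \alg{Choco-Gossip}, due to \citet{choco}, who already analyzed the gossip routine separately from the optimizer. For pure averaging, \citet{zyx} showed that its stepsize need not depend on $\rho$, and improved its complexity from $1/(\alpha\rho^2)$ to $1/(\alpha\rho)$. Theirs is the closest earlier result to our Lemma~\ref{lem:gossip}. That lemma allows an arbitrary input and also bounds the increments of the iterates, which is what our proof needs.

\paragraph{Borrowed techniques.} Bounding whole error sequences by one another and closing the loop is the small-gain method. \citet{nos} applied it to gradient tracking, and \citet{xkk} work with summed errors in the stochastic non-convex case. Paying for the compression error with the squared step length in a descent inequality is the idea behind the analysis of \alg{EF21} \citep{ef21}, which uses the descent inequality in the form given by \citet{page}. Lemma~\ref{lem:gossip} applies this idea to the quadratic form of the graph. The recursion for the momentum error is standard \citep{cm,ftr}.

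\begin{table}[t]
\centering
\caption{Non-convex guarantees for \alg{MoTEF}, up to absolute constants. The number of iterations is $LF^0$ times the last column.}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
\textbf{Analysis} & $\gamma$ & \textbf{Largest} $\lambda$, $\eta L$ & \textbf{Complexity}\\
\midrule
\citet{igs} & $\alpha\rho$ & $\alpha\rho^3$ & $\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho^{5/2}\varepsilon^3}+\frac{1}{\alpha\rho^3\varepsilon^2}$\\
Theorem~\ref{thm:main}(a) & $\alpha\rho$ & $\alpha\rho^3$ & $\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho^{2}\varepsilon^3}+\frac{1}{\alpha\rho^3\varepsilon^2}$\\
Theorem~\ref{thm:main}(b) & $\alpha$ & $\alpha\rho$ & $\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho\varepsilon^3}+\frac{1}{\alpha\rho\varepsilon^2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup}

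The goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, where client $i$ holds $f_i$ and $f\ge f^\star>-\infty$. We write $|\cdot|$ for the Euclidean norm. The starting point is $x^0$, and $F^0:=f(x^0)-f^\star$ may be assumed positive. The assumptions are those of \citet{igs}.

\begin{assumption}\label{as:W}
The mixing matrix $W\in\R^{n\times n}$ is symmetric and doubly stochastic. Its eigenvalues on the orthogonal complement of the all-ones vector $\one$ have modulus at most $1-\rho$, where $\rho\in(0,1]$.
\end{assumption}

\begin{definition}\label{def:C}
A possibly random map $\cC\colon\R^d\to\R^d$ is a contractive compressor with parameter $\alpha\in(0,1]$ if $\E|\cC(x)-x|^2\le(1-\alpha)|x|^2$ for every $x$.
\end{definition}

\begin{assumption}\label{as:L}
Every gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
At any point $x$, client $i$ can sample a vector $g_i(x)$ with $\E g_i(x)=\nabla f_i(x)$ and $\E|g_i(x)-\nabla f_i(x)|^2\le\sigma^2$.
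\end{assumption}

As usual, each call of a compressor or of a gradient oracle uses fresh, independent randomness. The last assumption is needed only in Theorem~\ref{thm:pl}.

\begin{assumption}\label{as:pl}
For some $\mu>0$ and all $x$, we have $|\nabla f(x)|^2\ge2\mu(f(x)-f^\star)$.
\end{assumption}

\section{The Algorithm and Theoretical analysis}

We recall the algorithm and state the results here. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation}

Column $z_i$ of a matrix $Z\in\R^{d\times n}$ belongs to client $i$. We put $\bar z:=\frac1nZ\one$ and $\bar Z:=\bar z\one^\top$. The compressor acts on each column separately. The matrices $\nabla F(X)$ and $\widetilde\nabla F(X)$ have columns $\nabla f_i(x_i)$ and $g_i(x_i)$. For random matrices, and for sequences $Z=(Z^t)_{t\ge0}$ of them, we write
\[
\langle Y,Z\rangle:=\frac1n\E\operatorname{tr}(Y^\top Z),\quad
\|Z\|^2:=\langle Z,Z\rangle,\quad
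\|Z\|_T^2:=\frac1T\sum_{t=0}^{T-1}\|Z^t\|^2,\quad
\Delta Z^t:=Z^{t+1}-Z^t.
\]
Thus $\|\cdot\|_T^2$ averages over clients, randomness and time. Note that $\|\bar Z\|^2=\E|\bar z|^2$ and $\|Z\|^2=\|\bar Z\|^2+\|Z-\bar Z\|^2$.

\subsection{Convergence of \alg{MoTEF}}

Given stepsizes $\gamma,\lambda,\eta>0$, \alg{MoTEF} updates the models $X$, the momenta $M$, the trackers $V$, and the estimates $H,G$ of $X,V$ known to the neighbors:
\begin{align}
X^{t+1}&=X^t+\gamma H^t(W-I)-\eta V^t, & H^{t+1}&=H^t+\cC(X^{t+1}-H^t),\label{eq:X}\\
M^{t+1}&=(1-\lambda)M^t+\lambda\widetilde\nabla F(X^{t+1}),\label{eq:M}\\
V^{t+1}&=V^t+\gamma G^t(W-I)+\Delta M^t, & G^{t+1}&=G^t+\cC(V^{t+1}-G^t).\label{eq:V}
\end{align}
Initially $H^0=X^0=x^0\one^\top$, and $M^0$ is the mean of $B_{\rm init}$ samples of $\widetilde\nabla F(X^0)$. The input $V^0=G^0$ is square integrable and satisfies $\bar V^0=\bar M^0$. By induction, all iterates have finite second moments.

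The first lemma bounds the error of an estimate that follows a moving target. It covers both compression and momentum.

\begin{lemma}[Moving target]\label{lem:lag}
Let $\theta\in(0,1]$ and $s\ge0$. If $\|E^{t+1}\|^2\le(1-\theta)^2\|E^t-D^t\|^2+\theta^2s^2$ for all $t$, then
\[
\|E\|_T^2\le\frac{\|D\|_T^2}{\theta^2}+\theta s^2+\frac{\|E^0\|^2}{\theta T}.
\]
\end{lemma}

Lines \eqref{eq:X} and \eqref{eq:V} are the same recursion with different inputs. The second lemma treats this recursion once.

\begin{lemma}[Compressed gossip]\label{lem:gossip}
Let Assumption~\ref{as:W} hold and let $0<\gamma\le\alpha/12$. Suppose that square integrable sequences $Z,\hat Z,U$ satisfy $\hat Z^0=Z^0$ and
\[
Z^{t+1}=Z^t+\gamma\hat Z^t(W-I)+U^t,\qquad \hat Z^{t+1}=\hat Z^t+\cC(Z^{t+1}-\hat Z^t).
\]
Then
\[
\gamma^2\rho^2\|Z-\bar Z\|_T^2+\frac12\|\Delta Z\|_T^2\le2\|U\|_T^2+\frac{2\gamma}{T}\|Z^0-\bar Z^0\|^2.
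\]
\end{lemma}

Together with smoothness, these give the main estimate. Let $R^t:=M^t-\nabla F(X^t)$ be the momentum error, and collect the initial errors in
\[
\Gamma^0:=F^0+\frac{\eta}{\lambda}\|\bar R^0\|^2+\frac{\eta\lambda}{\gamma^2\rho^2}\|R^0\|^2+\frac{\eta}{2\gamma\rho^2}\|V^0-\bar V^0\|^2.
\]

\begin{lemma}[Main estimate]\label{lem:main}
Let Assumptions~\ref{as:W}--\ref{as:noise} hold, and let $\gamma\le\alpha/12$, $\lambda\le\gamma\rho$ and $\eta\le\lambda/(8L)$. Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E|\nabla f(\bar x^t)|^2+2L^2\|X-\bar X\|_T^2\le\frac{2\Gamma^0}{\eta T}+\frac{2\lambda\sigma^2}{n}+\frac{3\lambda^2\sigma^2}{\gamma^2\rho^2}.
\end{equation}
\end{lemma}

\begin{theorem}[Convergence of \alg{MoTEF}]\label{thm:main}
Let Assumptions~\ref{as:W}--\ref{as:noise} hold, let $V^0=\bar M^0$ and $B_{\rm init}\ge\sigma^2/(LF^0)$. Fix any absolute constants with $0<8c_\eta\le c_\lambda\le c_\gamma\le1/12$, and draw $x_{\rm out}$ uniformly from $\bar x^0,\dots,\bar x^{T-1}$. For every $\varepsilon>0$, in each of the following cases there is $\tau\in(0,1]$ such that $\E|\nabla f(x_{\rm out})|^2\le\varepsilon^2$ after the stated number of iterations.
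\begin{enumerate}
\item[(a)] With $\gamma=c_\gamma\alpha\rho$, $\lambda=c_\lambda\alpha\rho^3\tau$ and $\eta=c_\eta\alpha\rho^3\tau/L$,
\[
T=\cO\left(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho^2\varepsilon^3}+\frac1{\alpha\rho^3\varepsilon^2}\right)LF^0.
\]
\item[(b)] With $\gamma=c_\gamma\alpha$, $\lambda=c_\lambda\alpha\rho\tau$ and $\eta=c_\eta\alpha\rho\tau/L$,
\[
T=\cO\left(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho\varepsilon^3}+\frac1{\alpha\rho\varepsilon^2}\right)LF^0.
\]
\end{enumerate}
For any other $B_{\rm init}\ge1$ and any $V^0$ with $\bar V^0=\bar M^0$, both bounds hold with $\Gamma^0$ in place of $F^0$.
\end{theorem}

Since $\rho\le1$, part (a) implies \eqref{eq:original}. It uses the stepsizes of \citet{igs}, and their constants $c_\gamma=c_\lambda=1/200$, $c_\eta=10^{-5}$ are admissible.

\begin{remark}[Initialization]
The initial conditions in Theorem~\ref{thm:main} are the ones on which the original proof relies. That proof takes $B_{\rm init}\ge\sigma^2/(LF^0)$, although the ratio is printed upside down in the original statement. It also uses both $\bar V^0=\bar M^0$ and $V^0=\bar V^0$, which means $V^0=\bar M^0$. The choice written there, $V^0=M^0$, has the second property only if the initial local gradients agree. Our theorem covers this choice too. It saves one exact averaging and adds $\cO\big(\|M^0-\bar M^0\|^2/(\gamma\rho^2\varepsilon^2)\big)$ iterations. Appendix~\ref{app:init} shows that some additional term is then unavoidable.
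\end{remark}

\begin{remark}[No initial batch]
For $B_{\rm init}=1$, \citet{igs} replace $F^0$ by the initial value $\Phi^0$ of their Lyapunov function. In our notation, $\Phi^0$ is of order $F^0+\frac1L\|\bar R^0\|^2+\frac\tau L\|R^0\|^2+\frac{\tau}{\rho L}\|V^0-\bar V^0\|^2$. In case (a), the three corresponding coefficients in $\Gamma^0$ are at most $\frac1{8L}$, $\frac{\rho^2\tau^2}{8L}$ and $\frac{\tau}{16L}$. Hence $\Gamma^0=\cO(\Phi^0)$, and this version follows as well.
\end{remark}

\paragraph{Discussion of the convergence rate.} The shorter proof and the better rate have the same source: Lemma~\ref{lem:gossip} bounds the increments $\Delta Z$ by the input $U$ with an absolute constant. The original analysis bounds the increments through the consensus and compression errors. This couples all the recursions, and it loses powers of $\rho$, because slowly mixing directions carry a large consensus error but hardly move.

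In case (b), the term with linear speed-up dominates after $\cO(n^3/(\alpha^4\rho^4))$ iterations for fixed $L$, $F^0$ and $\sigma$, compared with $\cO(n^3/(\alpha^4\rho^{10}))$ under \eqref{eq:original}. This matches the leading term in the transient time of \alg{CED-EF} \citep{cedef}. That method sends one compressed vector per iteration instead of two and needs no initial averaging, while its noiseless bound scales as $1/(\alpha\rho^2)$.

\medskip
We now turn to P{\L} functions.

\begin{theorem}[Convergence under the P{\L} condition]\label{thm:pl}
In the setting of Theorem~\ref{thm:main}, let also Assumption~\ref{as:pl} hold and $20c_\eta\le c_\lambda$. For every $\varepsilon>0$ there is $\tau\in(0,1]$ such that $\E f(\bar x^T)-f^\star\le\varepsilon$ after
\[
T=\widetilde\cO\left(\frac{L\sigma^2}{\mu^2n\varepsilon}+\frac{L\sigma}{\alpha\rho^{p}\mu^{3/2}\varepsilon^{1/2}}+\frac{L}{\mu\alpha\rho^{q}}\right)
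\]
iterations. Here $(p,q)=(2,3)$ in case (a), $(p,q)=(1,1)$ in case (b), and $\widetilde\cO$ hides a factor logarithmic in $\Gamma^0/\varepsilon$.
\end{theorem}

The corresponding bound of \citet{igs} has $(p,q)=(5/2,3)$.

\section{Conclusion and Outlook}

\alg{MoTEF} consists of two copies of compressed gossip joined by a moving average. Bounding each part by its input proves convergence directly and gives a linear dependence on $1/(\alpha\rho)$. We have not treated the variance-reduced method \alg{MoTEF-VR}, and we do not claim that the lower-order terms are optimal. Lemma~\ref{lem:gossip} uses that $W$ is fixed and symmetric, so directed or time-varying graphs would need another argument.

\appendix

\section{Missing proofs for \alg{MoTEF}}\label{app:proofs}

\subsection{General non-convex setting}\label{app:ncvx}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
The matrix $(1-\theta)(E^t-D^t)$ is a convex combination of $E^t$ and $-\frac{1-\theta}{\theta}D^t$ with weights $1-\theta$ and $\theta$. Its squared norm is therefore at most $(1-\theta)\|E^t\|^2+\|D^t\|^2/\theta$, and so
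\begin{equation}\label{eq:lagstep}
\theta\|E^t\|^2\le\|E^t\|^2-\|E^{t+1}\|^2+\|D^t\|^2/\theta+\theta^2s^2.
\end{equation}
Average over $t<T$ and divide by $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gossip}]
Let $E^t:=\hat Z^t-Z^t$. Definition~\ref{def:C} gives
\[
\|E^{t+1}\|^2\le(1-\alpha)\|\hat Z^t-Z^{t+1}\|^2\le(1-\alpha/2)^2\|E^t-\Delta Z^t\|^2.
\]
Since $E^0=0$, Lemma~\ref{lem:lag} yields $\|E\|_T^2\le4\|\Delta Z\|_T^2/\alpha^2$.

Let $K:=I-W$ and $Q(Y):=\langle Y,YK\rangle$. The symmetric matrix $K$ vanishes on $\one$, and its other eigenvalues lie in $[\rho,2]$. Hence
\[
\rho\|Y-\bar Y\|\le\|YK\|\le2\|Y\|,\qquad 0\le Q(Y)\le2\|Y-\bar Y\|^2\le2\|Y\|^2.
\]
Write the update as
\[
\Delta Z^t+\gamma Z^tK=U^t-\gamma E^tK
\]
and take squared norms. The cross term on the left is
\[
2\gamma\langle\Delta Z^t,Z^tK\rangle=\gamma\big(Q(Z^{t+1})-Q(Z^t)-Q(\Delta Z^t)\big),
\]
so we obtain
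\begin{equation}\label{eq:gossipstep}
\gamma^2\|Z^tK\|^2+(1-2\gamma)\|\Delta Z^t\|^2\le\gamma\big(Q(Z^t)-Q(Z^{t+1})\big)+2\|U^t\|^2+8\gamma^2\|E^t\|^2.
\end{equation}
Average over $t<T$. The $Q$ terms telescope to at most $2\gamma\|Z^0-\bar Z^0\|^2/T$. As $\gamma\le\alpha/12$, the last term contributes at most $\frac29\|\Delta Z\|_T^2$, and $1-2\gamma-\frac29\ge\frac12$. Finally, $\|ZK\|_T\ge\rho\|Z-\bar Z\|_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We bound every error in terms of the finite number $S:=\frac1{16}\|V\|_T^2$. Let $D^t:=\nabla F(X^{t+1})-\nabla F(X^t)$, and note that $\lambda\le1$ and $\eta L\le\frac12$.

\medskip\noindent\emph{Step 1: models.} Apply Lemma~\ref{lem:gossip} to \eqref{eq:X}, where $U=-\eta V$ and $X^0=\bar X^0$. Since $\lambda\le\gamma\rho$ and $\eta\le\lambda/(8L)$,
\[
\lambda^2\|X-\bar X\|_T^2+\frac12\|\Delta X\|_T^2\le2\eta^2\|V\|_T^2\le\frac{\lambda^2S}{2L^2}.
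\]
By smoothness $\|D\|_T\le L\|\Delta X\|_T$, so
\begin{equation}\label{eq:s1}
2L^2\|X-\bar X\|_T^2\le S,\qquad \|D\|_T^2\le\lambda^2S.
\end{equation}

\noindent\emph{Step 2: momenta.} Let $N^t:=\widetilde\nabla F(X^{t+1})-\nabla F(X^{t+1})$. By \eqref{eq:M},
\begin{equation}\label{eq:R}
R^{t+1}=(1-\lambda)(R^t-D^t)+\lambda N^t,\qquad \Delta M^t=\lambda(D^t-R^t+N^t).
\end{equation}
Given the past, which determines $R^t$ and $D^t$, the columns of $N^t$ are independent and centered. So cross terms with the noise vanish, $\|N^t\|^2\le\sigma^2$, and $\|\bar N^t\|^2\le\sigma^2/n$. Apply Lemma~\ref{lem:lag} with $\theta=\lambda$ to the first identity in \eqref{eq:R} and to its average over the clients. With $\|\bar D\|_T^2\le\|D\|_T^2\le\lambda^2S$, this gives
\begin{equation}\label{eq:s2}
\|R\|_T^2\le S+\lambda\sigma^2+\frac{\|R^0\|^2}{\lambda T},\qquad
\|\bar R\|_T^2\le S+\frac{\lambda\sigma^2}{n}+\frac{\|\bar R^0\|^2}{\lambda T}.
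\end{equation}

\noindent\emph{Step 3: trackers.} The second identity in \eqref{eq:R} now gives
\[
\|\Delta M\|_T^2\le\lambda^2\big(2\|D\|_T^2+2\|R\|_T^2+\sigma^2\big)\le\lambda^2(4S+3\sigma^2)+\frac{2\lambda\|R^0\|^2}{T}.
\]
Apply Lemma~\ref{lem:gossip} to \eqref{eq:V}, where $U=\Delta M$. Dividing by $2\gamma^2\rho^2$ and using $\lambda\le\gamma\rho$, we get
\begin{equation}\label{eq:s3}
\frac12\|V-\bar V\|_T^2\le4S+\frac{3\lambda^2\sigma^2}{\gamma^2\rho^2}+\frac{2\lambda\|R^0\|^2}{\gamma^2\rho^2T}+\frac{\|V^0-\bar V^0\|^2}{\gamma\rho^2T}.
\end{equation}

\noindent\emph{Step 4: descent.} Because $(W-I)\one=0$ and $\bar v^0=\bar m^0$, we have $\bar v^t=\bar m^t$ and $\bar x^{t+1}=\bar x^t-\eta\bar v^t$ for all $t$. Smoothness of $f$ and the identity $2a^\top b=|a|^2+|b|^2-|a-b|^2$ give
\begin{equation}\label{eq:descent}
|\nabla f(\bar x^t)|^2+(1-\eta L)|\bar v^t|^2\le\frac2\eta\big(f(\bar x^t)-f(\bar x^{t+1})\big)+|\bar v^t-\nabla f(\bar x^t)|^2.
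\end{equation}
Here $\bar v^t-\nabla f(\bar x^t)=\bar r^t+\frac1n\sum_i\big(\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)\big)$, so the last term has expectation at most $2\|\bar R^t\|^2+2L^2\|X^t-\bar X^t\|^2$. Take expectations, average over $t<T$, and use \eqref{eq:s1} and \eqref{eq:s2}:
\begin{equation}\label{eq:s4}
\frac1T\sum_{t=0}^{T-1}\E|\nabla f(\bar x^t)|^2+\frac12\|\bar V\|_T^2\le3S+\frac{2F^0}{\eta T}+\frac{2\lambda\sigma^2}{n}+\frac{2\|\bar R^0\|^2}{\lambda T}.
\end{equation}

Now add \eqref{eq:s3} and \eqref{eq:s4}. Since $\frac12\|V-\bar V\|_T^2+\frac12\|\bar V\|_T^2=8S$, the sum reads
\[
\frac1T\sum_{t=0}^{T-1}\E|\nabla f(\bar x^t)|^2+8S\le7S+\frac{2\Gamma^0}{\eta T}+\frac{2\lambda\sigma^2}{n}+\frac{3\lambda^2\sigma^2}{\gamma^2\rho^2}.
\]
Cancel $7S$ and use $S\ge2L^2\|X-\bar X\|_T^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases the stepsizes satisfy the conditions of Lemma~\ref{lem:main} for every $\tau\in(0,1]$. Let $\lambda_{\max}$ be the value of $\lambda$ at $\tau=1$, and choose $\tau$ so that
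\[
\lambda=\min\left\{\lambda_{\max},\ \frac{n\varepsilon^2}{6\sigma^2},\ \frac{\gamma\rho\varepsilon}{3\sigma}\right\},
\]
with $\lambda=\lambda_{\max}$ if $\sigma=0$. Each of the last two terms of \eqref{eq:main} is then at most $\varepsilon^2/3$. So is the first, once $T\ge6\Gamma^0/(\eta\varepsilon^2)$. As $\eta=c_\eta\lambda/(c_\lambda L)$, it suffices that
\[
T\ge\frac{6c_\lambda}{c_\eta}\left(\frac{6\sigma^2}{n\varepsilon^4}+\frac{3\sigma}{\gamma\rho\varepsilon^3}+\frac1{\lambda_{\max}\varepsilon^2}\right)L\Gamma^0.
\]
Substituting $\gamma$ and $\lambda_{\max}$ gives (a) and (b) with $\Gamma^0$ in place of $F^0$. Finally, let $V^0=\bar M^0$ and $B_{\rm init}\ge\sigma^2/(LF^0)$. Then $V^0=\bar V^0$ and $\|\bar R^0\|^2\le\|R^0\|^2\le LF^0$, so $\Gamma^0\le F^0+\frac{2\eta}{\lambda}LF^0\le\frac54F^0$.
\end{proof}

\subsection{P{\L} setting}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
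Let $\beta:=\eta\mu$. From $2\mu F^0\le|\nabla f(x^0)|^2\le2LF^0$ we get $\mu\le L$, so $\beta\le\lambda/20$. We repeat Appendix~\ref{app:ncvx} with every time average, including the one in $\|\cdot\|_T^2$, replaced by
\[
\mathcal A(a_t):=\beta\sum_{t=0}^{T-1}(1-\beta)^{T-1-t}a_t.
\]
The weights sum to at most one. With $\omega:=\beta(1-\beta)^T$, telescoping takes the form
\begin{equation}\label{eq:tel}
\mathcal A(a_t-a_{t+1})=\omega a_0-\beta a_T+\beta\mathcal A(a_t).
\end{equation}

Lemma~\ref{lem:lag} (for $\theta\in\{\lambda,\alpha/2\}$) and Lemma~\ref{lem:gossip} remain true with $\omega$ in place of $1/T$ and with doubled right-hand sides. Indeed, in \eqref{eq:lagstep} the new term is $\beta\|E\|_T^2\le\frac\theta2\|E\|_T^2$. In \eqref{eq:gossipstep} it is $\gamma\beta\mathcal A(Q(Z^t))\le\frac{\gamma^2}{2}\|ZK\|_T^2$, because $Q(Y)\le\|YK\|^2/\rho$ and $\beta\le\gamma\rho/2$. The coefficient left on $\|\Delta Z\|_T^2$ is at least $1-\frac16-\frac49\ge\frac14$.

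Put $S:=\frac1{50}\|V\|_T^2$. Since $\eta\le\lambda/(20L)$, the bounds \eqref{eq:s1} hold as written. With $\omega$ in place of $1/T$, the bounds \eqref{eq:s2} then hold with right-hand sides multiplied by $2$, and \eqref{eq:s3} holds with its right-hand side multiplied by $4$. Let $F^t:=\E f(\bar x^t)-f^\star$. By \eqref{eq:tel}, the function values in \eqref{eq:descent} contribute $2\omega F^0/\eta-2\mu F^T+2\mu\mathcal A(F^t)$. By Assumption~\ref{as:pl}, the gradient term on the left absorbs $2\mu\mathcal A(F^t)$. So \eqref{eq:s4} becomes
\[
2\mu F^T+\frac12\|\bar V\|_T^2\le5S+\frac{2\omega F^0}{\eta}+\frac{4\lambda\sigma^2}{n}+\frac{4\omega\|\bar R^0\|^2}{\lambda}.
\]
Adding the new form of \eqref{eq:s3} puts $25S$ on the left and $21S$ on the right. Hence
\[
F^T\le4(1-\eta\mu)^T\Gamma^0+\frac{2\lambda\sigma^2}{\mu n}+\frac{6\lambda^2\sigma^2}{\mu\gamma^2\rho^2}.
\]
Each term is at most $\varepsilon/3$ if $\lambda=\min\big\{\lambda_{\max},\frac{\mu n\varepsilon}{6\sigma^2},\frac{\gamma\rho\sqrt{\mu\varepsilon}}{5\sigma}\big\}$ and $T\ge\frac1{\eta\mu}\log\frac{12\Gamma^0}{\varepsilon}$. Substituting $\eta=c_\eta\lambda/(c_\lambda L)$ gives the claim.
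\end{proof}

\section{The local initialization}\label{app:init}

This section is not used in the proofs. It shows that for $V^0=M^0$, the bounds of Theorem~\ref{thm:main}, and likewise \eqref{eq:original}, cannot hold with $F^0$ alone.

Take $n=d=2$, $W=\frac12\one\one^\top$, exact gradients, no compression, $x^0=(1,0)$, and
\[
f_1(u,w)=\tfrac12u^2+w^2+bw,\qquad f_2(u,w)=\tfrac12u^2-bw.
\]
Then $f=\frac12(u^2+w^2)$, $L=2$, $F^0=\frac12$ and $\alpha=\rho=1$ for every $b$. Suppose there were a number $T_0$ such that, for each $b$, some $\tau$ and some $T\le T_0$ give $\E|\nabla f(x_{\rm out})|^2\le\frac14$.

The iterate $\bar x^0$ contributes $1/T$ to this expectation, so $T\ge4$. The $u$-coordinates do not depend on $b$, are continuous in $\tau$, and stay equal to $1$ when $\tau=0$. Hence $\tau$ is bounded below by a positive number independent of $b$. Two steps of the algorithm show that the $w$-coordinate of $\bar x^t$ at $t=2$ is $\lambda\eta^2b$. Thus $\E|\nabla f(x_{\rm out})|^2\ge(\lambda\eta^2b)^2/T_0$, which exceeds $\frac14$ for large $b$. This is a contradiction.

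\end{document}
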